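# Linear convergence in convex bilevel and multilevel optimization with piecewise quadratic or semialgebraic data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the successive minimization of $m$ convex composite functions on $\mathbb R^n$, whose smooth parts have Lipschitz gradients. The case $m=2$ is the bilevel problem. In the first part the data are piecewise linear-quadratic, up to smooth terms such as the logistic loss. We extend Malitsky's relationship between the methods of Chambolle–Pock and Tseng and obtain a single-loop method that converges linearly whenever a solution exists.

In the second part the data are semialgebraic. We prove that proximal gradient steps followed by extrapolation converge linearly to a solution whenever one exists, for almost every choice of an auxiliary vector. No error bound, constraint qualification, strong convexity or bounded solution set is assumed. This result is qualitative: it holds in exact arithmetic, and its constants depend on the instance and may be enormous.

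**2020 Mathematics Subject Classification:** 90C25, 90C29, 65K10, 14P10

**Keywords:** bilevel optimization, lexicographic optimization, primal-dual algorithms, linear convergence, semialgebraic functions, extrapolation

## 1 Introduction

Let $\phi_1,\dots,\phi_m$ be convex functions on $\mathbb R^n$, listed in decreasing order of priority. Our problem is to find a point of $S_m$, with

$$S_0=\mathbb R^n,\qquad S_i=\operatorname*{argmin}_{x\in S_{i-1}}\phi_i(x),\qquad \phi_i(x)=g_i(B_ix)+h_i(x),\tag{1}$$

where

- $B_i$ is a matrix and $g_i$ is a proper lower semicontinuous (l.s.c.) convex function, accessed through its proximal operator;
- $h_i$ is convex and has an $L_{h_i}$-Lipschitz gradient.

We call (1) *solvable* if every $S_i$ is nonempty and $\phi_i$ is finite on it. A sequence *converges linearly* if its distance to the limit is at most $C\theta^k$ for some $\theta<1$.

For $m=2$, problem (1) contains the bilevel composite problem of Malitsky [15], with the indices reversed. Most first-order methods for it are diagonal: at iteration $k$ they make one step on $\phi_1+\alpha_k\phi_2$, where $\alpha_k\to0$ [6, 15, 23, 25]. Recent work gives polynomial rates for both objectives, with improvements under error bounds [4, 8, 17, 27]. The linear rates known to us need explicit constraints or weak sharp minima of $\phi_1$ [8, 24]. Weak sharpness already fails for least squares.

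Diagonal steps are slow even on trivial instances. Take $\phi_1=\frac12x_1^2$, $\phi_2=\frac12\|x-(1,1)\|^2$, $x^0=0$ and

$$x^{k+1}=x^k-\tau\nabla\phi_1(x^k)-\alpha_k\nabla\phi_2(x^k),\qquad \alpha_k\in[0,1).$$

Convergence of the second coordinate to $1$ forces $\sum\alpha_k=\infty$. Summing the recursion for the first coordinate then gives $\sum\|x^k-x^*\|=\infty$.

Even for $m=1$, linear convergence of splitting methods is normally derived from an error bound [10, 14]. For general semialgebraic data the known rates are polynomial [3]. A nearly linear local rate is available under fourth-order growth [9].

**Contribution.** Malitsky showed that, for linear constraints, the Chambolle–Pock method [7] is a diagonal scheme of Tseng's type [26]. This scheme has a slow sequence $s^k$, and the primal-dual iterate is $x^{k+1}=(k+1)s^{k+1}-ks^k$. We read this formula as an extrapolation of the penalty path to its endpoint, and develop it in two ways.

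First, the extrapolation is exact up to a geometrically small error for piecewise linear-quadratic problems, provided one gradient is added to the scheme (Theorem 1). This gives a linearly convergent single-loop method for solvable problems with any number of such levels (Theorem 2). Its stepsizes depend only on Lipschitz constants and matrix norms.

Our main result is Theorem 4: *one first-order method converges linearly on every solvable semialgebraic instance of (1)*, for almost every value of an auxiliary vector. It makes proximal gradient steps with prescribed parameters, stores a bounded number of vectors, and knows nothing about the algebraic description of the data. In particular, it applies to every semidefinite program that has an optimal solution, even one with a duality gap. Cutting-plane methods also attain linear rates for convex problems in fixed dimension [20], but they maintain a localization set, such as an $n\times n$ ellipsoid matrix. We do not claim that the method of Theorem 4 is practical.

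Extrapolation of penalty and regularization paths goes back to Fiacco and McCormick [11]; see [1] for first-order methods and [18] for fractional power series. Computing each point of the path accurately would cost $\log^2(1/\epsilon)$ iterations for accuracy $\epsilon$. To reach $\log(1/\epsilon)$, we show that the iterates of a single run lie exponentially close to a *different* analytic curve with the same endpoint. That curve is built with the shrinking-domain technique of Neishtadt [19].

**Paper outline.** Section 2 collects the tools. Section 3 treats piecewise linear-quadratic problems, and Section 4, which is independent of it, treats semialgebraic ones. Section 5 lists open questions.

## 2 Preliminaries

We write $f^*$ for the conjugate of $f$, and $\sigma_P$ and $N_P$ for the support function and normal cone of $P$. We put $D_h(x,u)=h(x)-h(u)-\langle\nabla h(u),x-u\rangle$. The letter $C$ denotes constants that may change from line to line. A convex function $h$ with $L$-Lipschitz gradient satisfies

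$$\langle\nabla h(u),w-v\rangle\ge h(w)-h(v)-\tfrac L2\|w-u\|^2,\tag{2}$$

$$h(s)+h^*(p)-\langle p,s\rangle\ge\tfrac1{2L}\|p-\nabla h(s)\|^2.\tag{3}$$

Introduce new variables $y_i$, replace $g_i(B_ix)$ by $g_i(y_i)$, and put $\frac12\sum_i\|B_ix-y_i\|^2$ at the head of the list. This gives an equivalent problem with one more level. From now on we therefore assume that $\phi_i=g_i+h_i$ and that the $g_i$ depend on disjoint blocks of variables. The proximal operator of any positive combination of the $g_i$ then splits into the individual ones.

A proper function is *piecewise linear-quadratic* (PLQ) if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. We use three facts.

- For convex PLQ functions, conjugates, Moreau envelopes and proper sums are PLQ, and the subdifferential sum rule holds without qualification. Subdifferentials and sets of minimizers are polyhedra, and the graph of the subdifferential is a finite union of polyhedra [22, 10.21, 10.22, 11.14, 11.16, 12.30].
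- (Robinson [21]) If the graph of a set-valued map $\Omega$ is a finite union of polyhedra, then for small $a$ every point of $\Omega(a)$ lies within $C\|a\|$ of $\Omega(0)$.
- (Hoffman [12]) If polyhedra $K$ and $\Lambda$ intersect, then $\operatorname{dist}(p,K\cap\Lambda)\le C\operatorname{dist}(p,\Lambda)$ for all $p\in K$.

A set is *semialgebraic* if it is described by a finite Boolean combination of polynomial sign conditions. A function is semialgebraic if its graph is. Such sets are closed under projection, so gradients and proximal operators of semialgebraic functions are semialgebraic. Every real semialgebraic function $u$ satisfies $\Pi(x,u(x))=0$ for some nonzero polynomial $\Pi$ [2, Chapter 2].

**Lemma 1.** *Let $f$ be convex and PLQ, with $\min f=0$ and $P=\operatorname{argmin}f$. There are $\delta>0$ and a function $r$ on $\operatorname{dom}\sigma_P$ with the following properties. The set $\operatorname{dom}\sigma_P$ is a finite union of polyhedral cones, on each of which $\sigma_P$ is linear and $r$ is a quadratic form. Moreover,*

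$$t^2f^*(p/t)=t\sigma_P(p)+r(p)\qquad\text{for } t>0,\ \|p\|\le\delta t,\tag{4}$$

*where both sides are $+\infty$ outside $\operatorname{dom}\sigma_P$.*

*Proof.* The function $f^*$ is PLQ and $f^*(0)=0$. In a small ball around $0$ its pieces coincide with polyhedral cones, and on each cone it is a linear form plus a quadratic form. The linear forms make up the directional derivative of $f^*$ at $0$. This derivative is continuous on its closed domain, so it equals the support function of $\partial f^*(0)=P$. The quadratic forms make up $r$, and scaling gives (4). ∎

The next lemma is the classical principle of Tikhonov regularization.

**Lemma 2.** *Let $F$ and $\Psi$ be proper, l.s.c. and convex. Suppose that $\Psi$ is strongly convex and finite at some minimizer of $F$. As $\eta\downarrow0$, the minimizer $x_\eta$ of $F+\eta\Psi$ tends to the minimizer $\hat x$ of $\Psi$ over $\operatorname{argmin}F$.*

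*Proof.* Comparison with $\hat x$ gives $\Psi(x_\eta)\le\Psi(\hat x)$ and $F(x_\eta)-\min F\le\eta(\Psi(\hat x)-\min\Psi)$. Hence $x_\eta$ is bounded and $\hat x$ is its only limit point. ∎

## 3 Piecewise linear-quadratic problems

### 3.1 Problem description

We begin with

$$\min\ \phi(x):=g(x)+h(x)\qquad\text{s.t.}\quad x\in P:=\operatorname{argmin}f,\tag{5}$$

where

- $f$ is convex, differentiable and PLQ, and $L_f>0$ is a Lipschitz constant of $\nabla f$;
- $g$ is convex and PLQ;
- $h(x)=q(x)+\ell(Ax)$, where $q$ is convex, differentiable and PLQ, $A$ is a matrix, and $\ell$ has a Lipschitz gradient and is strongly convex on every ball.

We call such a function $\phi$ *admissible*. Examples are the least squares, Huber, squared hinge and logistic losses, the $\ell_1$-norm, indicators of polyhedra, and their sums. Only $\nabla f$ will be used, so we normalize $\min f=0$.

Assume that (5) has a finite optimal value and a nonempty solution set $S$. For $\bar x\in S$, the sum rule shows that $\Lambda=N_P(\bar x)\cap(-\partial\phi(\bar x))$ is a nonempty polyhedron. Take $\bar p\in\Lambda$ and put $\bar\xi=-\bar p-\nabla h(\bar x)\in\partial g(\bar x)$. For $x\in P$,

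$$\phi(x)-\phi(\bar x)=\big[g(x)-g(\bar x)-\langle\bar\xi,x-\bar x\rangle\big]+D_q(x,\bar x)+D_\ell(Ax,A\bar x)+\langle\bar p,\bar x-x\rangle .\tag{6}$$

All four terms are nonnegative, so $S$ is the subset of $P$ on which they all vanish (compare [16]). It follows that $\Lambda$ and $b:=A\bar x$ do not depend on the choice of $\bar x\in S$.

### 3.2 Connection with the primal-dual method

Starting from $s^0=x^0$, consider

$$\begin{aligned}
z^k&=\frac{x^k+ks^k}{k+1},\\
u^k&=\nabla h(x^k)+\nabla f(x^k)+(k+1)\nabla f(z^k)+e^k,\\
x^{k+1}&=\operatorname{prox}_{\tau g}(x^k-\tau u^k),\\
s^{k+1}&=\frac{x^{k+1}+ks^k}{k+1}.
\end{aligned}\tag{7}$$

The errors $e^k$ will be needed in Section 3.4. For a least squares function $f$, and without the terms $\nabla f(x^k)$ and $e^k$, this is scheme (36) of [15]. Put

$$y^k=(k+1)\nabla f(z^k),\qquad p^k=k\nabla f(s^k),\qquad \xi^{k+1}=\frac{x^k-x^{k+1}}\tau-u^k\in\partial g(x^{k+1}).$$

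By Lemma 1, once $\|\nabla f(z^k)\|\le\delta$, the vector $y^k$ maximizes

$$p\mapsto\langle p,\,x^1+\dots+x^{k-1}+2x^k\rangle-(k+1)\sigma_P(p)-r(p)$$

over $\|p\|\le\delta(k+1)$. This is an extrapolated dual averaging step, with regularizer $r$, for the saddle point problem

$$\min_x\max_p\ \phi(x)+f(x)+\langle p,x\rangle-\sigma_P(p).$$

So (7) becomes a primal-dual method for the exact constraint $x\in P$, although neither $P$ nor $r$ is known.

### 3.3 Proof of convergence

**Theorem 1.** *Under the assumptions of Section 3.1, let $\tau>0$ satisfy $\tau(L_h+2L_f)<1$. Suppose that $\|e^k\|\le C\theta^k(1+\|x^k\|+\|s^k\|)$ for some $\theta\in(0,1)$. Then $(x^k,\xi^k)$ converges linearly to a pair $(x^*,\xi^*)$ with $x^*\in S$, $\xi^*\in\partial g(x^*)$ and $-\xi^*-\nabla h(x^*)\in\Lambda$.*

*Proof.* Fix $\bar x\in S$ and $\bar p\in\Lambda$, and define

$$G_k(p)=k^2f(s^k)+k\sigma_P(p)+r(p)-k\langle p,s^k\rangle,\qquad E_k=\tfrac1{2\tau}\|x^k-\bar x\|^2+G_k(\bar p).$$

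By (4) and Fenchel's inequality, $G_k\ge0$ on the ball $\|p\|\le\delta k$. Also $G_k(p^k)=0$ if $p^k$ lies in this ball.

*Step 1: one iteration.* Let $d^k=x^{k+1}-x^k$ and $t=k+1$. Use monotonicity of $\partial g$ at $x^{k+1}$ and $\bar x$, and apply (2) to $D_h(\cdot,\bar x)+f$. This gives

$$\begin{aligned}
&\tfrac1\tau\langle d^k,x^{k+1}-\bar x\rangle+D_\ell(Ax^{k+1},b)+f(x^{k+1})+\langle y^k-\bar p,x^{k+1}-\bar x\rangle\\
&\qquad\le\tfrac{L_h+L_f}2\|d^k\|^2+\|e^k\|\,\|x^{k+1}-\bar x\|.
\end{aligned}\tag{8}$$

Since $s^{k+1}-z^k=d^k/t$, we have $\|p^{k+1}-y^k\|\le L_f\|d^k\|$, and the descent lemma yields

$$\langle y^k,d^k\rangle\ge t^2f(s^{k+1})-t^2f(z^k)-\tfrac{L_f}2\|d^k\|^2.\tag{9}$$

The gradient inequality at $z^k$, tested at $(\bar x+ks^k)/t$, gives

$$\langle y^k,x^k-\bar x\rangle\ge t^2f(z^k)-ktf(s^k).\tag{10}$$

Now add (8)–(10), using $x^{k+1}=ts^{k+1}-ks^k$ and $\sigma_P(\bar p)=\langle\bar p,\bar x\rangle$. We obtain

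$$E_{k+1}\le E_k+kf(s^k)+\|e^k\|\,\|x^{k+1}-\bar x\|.\tag{11}$$

If $k\ge1$ and $\|y^k\|\le\delta k$, then (10) can be improved. Write $x^k=tz^k-ks^k$. Apply Fenchel's equality to the pair $(z^k,y^k/t)$, inequality (3) to the pair $(s^k,y^k/k)$, and then (4). The two terms $r(y^k)$ cancel, leaving

$$\langle y^k,x^k\rangle\ge t^2f(z^k)-k^2f(s^k)+\sigma_P(y^k)+\tfrac1{2L_f}\|y^k-p^k\|^2.$$

Because $\sigma_P(y^k)\ge\langle y^k,\bar x\rangle$, in this case we get

$$E_{k+1}+\Delta_k\le E_k+\|e^k\|\,\|x^{k+1}-\bar x\|,\tag{12}$$

where

$$\Delta_k=\tfrac12\big(\tfrac1\tau-L_h-2L_f\big)\|d^k\|^2+\tfrac1{2L_f}\|y^k-p^k\|^2+f(x^{k+1})+D_\ell(Ax^{k+1},b).$$

*Step 2: boundedness.* Choose $k_0>3\|\bar p\|/\delta$. For $k\ge k_0$, the inequality $G_k(3\bar p)\ge0$ implies

$$U_k:=E_k+2r(\bar p)+1\ge1+\tfrac1{2\tau}\|x^k-\bar x\|^2+\tfrac23k^2f(s^k).$$

Let $M_k=\max_{k_0\le i\le k}U_i$. Since $s^k$ is an average of iterates, $1+\|x^k\|+\|s^k\|\le C\sqrt{M_k}$. Thus (11) gives

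$$M_{k+1}\le\big(1+\tfrac3{2k}\big)M_k+C\theta^kM_{k+1},$$

and hence $M_k=O(k^{3/2})$. It follows that $f(s^k)\to0$ and $z^k-s^k\to0$. By (3), $\|\nabla f\|^2\le2L_ff$, so $\nabla f(z^k)\to0$. Therefore (12) holds for all large $k$.

Repeating the argument with (12) shows that $M_k$ is bounded. Consequently $x^k$ and $p^k$ are bounded, $\|e^k\|\le C\theta^k$, and $\sum\Delta_k<\infty$.

*Step 3: an error bound.* The set

$$\Gamma=\{(t,W,p):\ t\ge1,\ p=t\nabla f(W/t),\ \|p\|_1\le\delta t/2\}$$

is a finite union of polyhedra, because the graph of $\nabla f$ is one. For $(t,W,p)\in\Gamma$, the function $\lambda\mapsto\lambda\langle p,W\rangle-t^2f^*(\lambda p/t)$ is maximal at $\lambda=1$. Differentiating it with the help of (4) gives

$$\langle p,W\rangle=t\sigma_P(p)+2r(p).\tag{13}$$

For $a=(a_1,a_2,a_3,a_4)$, let $\Omega(a)$ consist of the pairs $(x,p)$ such that

$$a_1\in\partial g(x)+\nabla q(x)+A^*\nabla\ell(b)+p,\qquad a_2=Ax-b,\qquad a_3=\nabla f(x),$$

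and such that $(t,W,p+a_4)$ and $(t+1,W+x,p)$ both lie in $\Gamma$ for some $(t,W)$. The graph of $\Omega$ is a finite union of polyhedra.

Let $(x,p)\in\Omega(0)$. Then $x\in P$ and $-p\in\partial\phi(x)$. Subtracting two instances of (13) gives $\langle p,x\rangle=\sigma_P(p)$, that is, $p\in N_P(x)$. Hence $\Omega(0)\subseteq S\times\Lambda$.

For large $k$, choose $(t,W)=(k,ks^k)$ and the subgradient $\xi^{k+1}$. This places $(x^{k+1},p^{k+1})$ in $\Omega(a)$ with

$$\|a\|\le C\big(\|d^k\|+\|y^k-p^k\|+\|\nabla f(x^{k+1})\|+\|Ax^{k+1}-b\|+\|e^k\|\big).$$

As $\ell$ is strongly convex on balls, $\|a\|^2\le C(\Delta_k+\theta^k)\to0$. Robinson's theorem now yields

$$\operatorname{dist}(x^{k+1},S)^2+\operatorname{dist}(p^{k+1},\Lambda)^2\le C(\Delta_k+\theta^k).\tag{14}$$

*Step 4: contraction.* For large $k$, the point $p^k$ lies in the relative interior of a face $K$ of one of the cones of Lemma 1. On $K$ the function $G_k$ is a quadratic polynomial, whose quadratic part does not depend on $k$. It has a local minimum of value $0$ at $p^k$. Hence $G_k(p)\le C\|p-p^k\|^2$ on $K$.

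There are finitely many faces. By (14), each face that occurs infinitely often meets $\Lambda$. So for large $k$, Hoffman's bound provides $\bar p\in K\cap\Lambda$ with $\|\bar p-p^k\|\le C\operatorname{dist}(p^k,\Lambda)$.

Let $R=1+\sup_k(\|x^k\|+\|p^k\|)$. Let $V_k$ be the infimum of $E_k$ over $(\bar x,\bar p)\in S\times\Lambda$ with $\|\bar x\|,\|\bar p\|\le R$. For large $k$, the choice of $\bar p$ above, together with (14) and (12), gives

$$0\le V_{k+1}\le C(\Delta_k+\theta^k),\qquad V_{k+1}+\Delta_k\le V_k+C\theta^k .$$

Therefore $V_k$ and $\Delta_k$ decay geometrically, and so do the increments of $x^k$ and $p^k$. Both sequences converge linearly, and by (14) their limits lie in $S$ and $\Lambda$. The claim for $\xi^k$ follows from its definition. ∎

**Remark 1.**

(a) Up to a geometrically small error, $s^k=x^*+w/k$ with $w=\sum_{i\ge1}(x^i-x^*)$. The extrapolation from $s^k$ to $x^k$ removes the only slow term.

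(b) The term $\nabla f(x^k)$ cannot be dropped. Take $f=\frac12(x_2-x_1)_+^2+\frac12(-x_2-x_1)_+^2$, $g=|x_1|$, $h=0$, $e^k=0$, $\tau\le\frac12$ and $x^0=(2\tau,\tau/2)$. The only solution is $0$. Put $\pi(t)=t-\operatorname{proj}_{[-\tau,\tau]}t$. Without that term, for $k\ge2$ we have $x^k=(0,v_k)$ and $ks^k=(\tau,w_k)$, where

$$v_2=\tau/2,\quad w_2=\tau,\qquad v_{k+1}=v_k-\tau\pi(w_k+v_k),\quad w_{k+1}=w_k+v_{k+1}.$$

Indeed, (2) shows that $v_k^2+\tau\pi(w_k)^2$ is nonincreasing. Hence $|\pi(w_k+v_k)|\le1$, and the proximal step keeps the first coordinate at zero.

Suppose that $\sum|v_k|<\infty$. Then $w_k\to w\in[-\tau,\tau]$, and by symmetry of the argument we may take $w\ge0$. Eventually $v_k$ decreases to $0$ and $w_k$ increases to $w$, so $\pi(w_k)=0$. The identity $\pi(w_{k+1})=(1-\tau)\pi(w_k+v_k)$ then gives $v_k=\pi(w_k)=0$ for large $k$, and carries this back to $k=2$. This is a contradiction, so $\sum\|x^k\|=\infty$.

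### 3.4 Any number of levels

Let every $\phi_i=g_i+q_i+\ell_i(A_i\,\cdot)$ in (1) be admissible. With $d=\xi+\nabla h_i(u)$, define

$$H_i(x;u,\xi)=x-\operatorname{prox}_{g_i}(x+\xi)+\nabla q_i(x)-\nabla q_i(u)+A_i^*A_i(x-u)+\frac{\langle d,x-u\rangle}{1+\|d\|^2}\,d .$$

We run $m$ copies of (7) simultaneously, with $e^k=0$, from arbitrary $x_i^0$ and $\xi_i^0$. Copy $i$ has objective $\phi_i$ and stepsize $\tau_i>0$. At iteration $k$ it uses $\sum_{l<i}H_l(\,\cdot\,;x_l^k,\xi_l^k)$ in place of $\nabla f$. One iteration costs $O(m^2)$ gradients, proximal steps and matrix-vector products.

**Theorem 2.** *Suppose that (1) is solvable, that every $\phi_i$ is admissible, and that*

$$\tau_i\Big(L_{h_i}+2\sum_{l<i}\big(L_{q_l}+\|A_l\|^2+2\big)\Big)<1\qquad(1\le i\le m).$$

*Then $x_i^k$ converges linearly to a point of $S_i$, for every $i$.*

*Proof.* We show by induction that copy $i$ satisfies the hypotheses of Theorem 1 for a differentiable convex PLQ function $f_i\ge0$ whose zero set is $S_{i-1}$. For $i=1$ take $f_1=0$.

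Given the claim for $i$, let $(\bar x,\bar\xi)$ be the limit of $(x_i^k,\xi_i^k)$, and put $d=\bar\xi+\nabla h_i(\bar x)$. Let $\psi_i$ be the Moreau envelope of $g_i-g_i(\bar x)-\langle\bar\xi,\cdot-\bar x\rangle$ plus the function

$$D_{q_i}(x,\bar x)+\tfrac12\|A_i(x-\bar x)\|^2+\frac{\langle d,x-\bar x\rangle^2}{2(1+\|d\|^2)} .$$

Then $\psi_i\ge0$ is convex and PLQ. Its gradient is $H_i(\,\cdot\,;\bar x,\bar\xi)$, which is $(L_{q_i}+\|A_i\|^2+2)$-Lipschitz. By (6), the zero set of $f_{i+1}=f_i+\psi_i$ is $S_i$.

The first $i$ copies converge linearly. So the map used by copy $i+1$ differs from $\nabla f_{i+1}$ at $x$ by at most $C\theta^k(1+\|x\|)$. After $\theta$ is increased to absorb the factor $k+2$, this difference is an error $e^k$ of the permitted size. ∎

## 4 Semialgebraic problems

### 4.1 Problem description

For semialgebraic data the penalty path generally has infinitely many slow terms, with unknown fractional exponents. We treat this in an abstract setting. A *regularizing family* is a continuous semialgebraic map $T:\mathbb R^n\times(0,\frac12]^m\to\mathbb R^n$ such that

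- $T(\cdot,\eta)$ is $(1-\varepsilon(\eta))$-Lipschitz, where $\varepsilon(\eta)=\eta_1\cdots\eta_m$;
- its fixed point $X(\eta)$ has an iterated limit $x^*=\lim_{\eta_m\downarrow0}\cdots\lim_{\eta_1\downarrow0}X(\eta)$.

The task is to compute $x^*$ from evaluations of $T$.

**Lemma 3.** *Let (1) be solvable, with all $g_i$ and $h_i$ semialgebraic. Put $w_i=\eta_1\cdots\eta_{i-1}$, and let $\tau>0$ satisfy $\tau\sum_iL_{h_i}\le1$. Then*

$$T(x,\eta)=\operatorname{prox}_{\tau\sum_iw_ig_i}\Big((1-\varepsilon(\eta))x-\tau\sum_iw_i\nabla h_i(x)\Big)\tag{15}$$

*is a regularizing family, and $x^*\in S_m$.*

*Proof.* The map is continuous and semialgebraic. Since $1-\varepsilon\ge\frac12$, the argument of the proximal operator is $1-\varepsilon$ times a nonexpansive gradient step. The fixed point minimizes

$$\phi_1+\eta_1\Big(\phi_2+\dots+\eta_{m-1}\big(\phi_m+\tfrac{\eta_m}{2\tau}\|\cdot\|^2\big)\cdots\Big).$$

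All $\phi_i$ are finite on $S_m$. Apply Lemma 2 for $i=1,\dots,m$ in turn, with $F$ equal to $\phi_i$ plus the indicator of $S_{i-1}$. The iterated limit exists and is the point of least norm in $S_m$. ∎

### 4.2 New method

Fix $v\in\mathbb R^n$. For integers $j\ge2$ and $N\ge1$, put

$$\eta(\omega)=(\omega^{j^{m-1}},\dots,\omega^j,\omega),\qquad M=2\,j!\,(1+j+\dots+j^{m-1}),\qquad Q=Q_j=4^M,$$

$$\zeta_k=(N/k)^{1/M},\qquad \eta^k=\eta\big(\zeta_k^{\,j!}\big).$$

Thus $\varepsilon(\eta^k)^2=\zeta_k^M=N/k$. Starting from $x^{QN}=0$, run

$$x^{k+1}=T(x^k,\eta^k)+\frac Nk\,v,\qquad QN\le k<3QN .\tag{16}$$

Then extrapolate polynomially to $\zeta=0$. With $k_i=Q(2N+i)$ and $t_i=\zeta_{k_i}$, set

$$x_{j,N}=\sum_{i=0}^Nc_i\,x^{k_i},\qquad c_i=\prod_{l\ne i}\frac{t_l}{t_l-t_i}.\tag{17}$$

This takes $2Q_jN$ evaluations of $T$, and the sum can be accumulated during the run.

We remove the parameter $j$ by a device in the spirit of Lepskii's rule [13]. Given a budget $K$, put $N_j=\lfloor K/(2^jQ_j)\rfloor$. Start from the origin. For $j=2,3,\dots$, as long as $N_j\ge1$, project the current point onto the ball with center $x_{j,N_j}$ and radius $2^{-N_j}$. Call the result $\hat x^K$. The total number of evaluations is at most $\sum_{j\ge2}2^{1-j}K=K$.

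**Theorem 3.** *For every regularizing family there is a nonzero polynomial $D_0$ on $\mathbb R^n$ such that the following holds whenever $D_0(v)\ne0$.*

*(i) There is $j_0$ such that $\|x_{j,N}-x^*\|\le2^{-N}$ for all $j\ge j_0$ and $N\ge1$.*

*(ii) The sequence $\hat x^K$ converges linearly to $x^*$.*

Together with Lemma 3, this gives our main result.

**Theorem 4.** *Let (1) be solvable and let all $g_i$ and $h_i$ be semialgebraic. Apply the method above to the map (15). For almost every $v$ there are $x^*\in S_m$, $C>0$ and $\theta<1$ such that*

$$\|\hat x^K-x^*\|\le C\theta^K\qquad\text{for all }K.$$

*Computing $\hat x^K$ takes at most $K$ gradients of each $h_i$ and $K$ proximal steps on each $g_i$.*

### 4.3 Proof of convergence

Order the exponents $\alpha\in\mathbb N^m$ lexicographically, with $\alpha_1$ the most significant entry. Substituting $\eta=\eta(\omega)$ turns $\eta^\alpha$ into $\omega^{\nu(\alpha)}$, where $\nu(\alpha)=\sum_i\alpha_ij^{m-i}$. On exponents whose entries are less than $j$, the map $\nu$ is strictly increasing and takes values below $j^m$.

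**Lemma 4.** *For all large $j$, we have $X(\eta(\omega))\to x^*$ as $\omega\downarrow0$.*

*Proof.* The set $\{(\eta,\gamma):\|X(\eta)-x^*\|<\gamma\}$ is described by the signs of finitely many polynomials. Let $j$ exceed their degrees, and fix $\gamma>0$.

Regard these as polynomials in $\eta$. At $\eta(\omega)$ with $\omega$ small, each nonzero one has the sign of its lexicographically lowest coefficient. It has the same sign at any point obtained by choosing $\eta_m$ small enough, then $\eta_{m-1}$ small enough, and so on. By the definition of the iterated limit, such a point can be chosen with $\|X(\eta)-x^*\|<\gamma$. The same inequality therefore holds at $\eta(\omega)$ for small $\omega$. ∎

Let $X(v,\eta)$ be the fixed point of $T(\cdot,\eta)+\varepsilon(\eta)^2v$. It is continuous and semialgebraic in $(v,\eta)$, and

$$\|X(v,\eta)-X(\eta)\|\le\varepsilon(\eta)\|v\|.\tag{18}$$

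The map $T$ need not be smooth along the path. The role of a generic $v$ is to make the following lemma true nevertheless.

**Lemma 5.** *There is a nonzero polynomial $D_0$ with the following property. If $D_0(v)\ne0$, then there is $\rho\in(0,\frac12)$ such that for all large $j$ the function*

$$F(w,\zeta)=X\big(v+w,\eta(\zeta^{j!})\big)-x^*$$

*extends holomorphically to $\{w\in\mathbb C^n:\|w\|<\rho\}\times\{|\zeta|<\frac45\}$. The extension satisfies $F(w,0)=0$ and $\|F\|\le\gamma_j$, where $M\gamma_j\to0$ as $j\to\infty$.*

*Proof.* Choose a nonzero square-free polynomial $\Pi(v,\eta,y)$ that vanishes whenever $y$ is a coordinate of $X(v,\eta)$. Let $d\ge1$ be its degree in $y$. Let $D(v,\eta)$ be the product of its leading coefficient and its discriminant with respect to $y$. Then $D$ is a nonzero polynomial. Define $D_0(v)$ as the coefficient of the lowest monomial $\eta^\alpha$ that occurs in $D$.

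Let $D_0(v)\ne0$, $j>\deg D$ and $\nu=\nu(\alpha)$. For complex $w$ and $\omega$ with $\|w\|,|\omega|\le1$,

$$D(v+w,\eta(\omega))=\omega^\nu\big(D_0(v+w)+O(|\omega|)\big),$$

where the implied constant does not depend on $j$. Hence there are $\rho\in(0,\frac12)$ and $c>0$, independent of $j$, such that

$$|D(v+w,\eta(\omega))|\ge c|\omega|^\nu\qquad\text{for }\|w\|<\rho,\ 0<|\omega|<\rho .$$

On this domain $\Pi$ has $d$ distinct roots. Its coefficients and discriminant are bounded, so its leading coefficient has modulus at least $c'|\omega|^\nu$. The roots are therefore bounded by $C|\omega|^{-\nu}$, with $C$ independent of $j$.

The domain has fundamental group $\mathbb Z$. After the substitution $\omega=z^p$ with $p=d!$, the roots therefore become single-valued holomorphic functions of $(w,z)$, with at most a pole at $z=0$. On the connected set where $w$ is real and $z>0$, each coordinate of $X$ is continuous, so it coincides with one of these roots.

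By Lemma 4 and (18), $X(v+w,\eta(z^p))-x^*\to0$ as $z\downarrow0$, for every real $w$. Its Laurent coefficients of order at most $0$ thus vanish for real $w$, and hence for all $w$. So this function is holomorphic for $|z|<\rho^{1/p}$ and vanishes at $z=0$. By the Schwarz lemma it is bounded by $C\rho^{-\nu-1}|z|$.

Finally, for $j\ge d$ put $z=\zeta^{j!/p}$. For large $j$ the disc $|\zeta|<\frac45$ is mapped into $|z|<\rho^{1/p}$, and we may take

$$\gamma_j=C\rho^{-j^m-1}(4/5)^{j!/p}.$$

Since $M\le2\,j!\,j^m$, we have $M\gamma_j\to0$. ∎

*Proof of Theorem 3.* Let $D_0(v)\ne0$, and write $\gamma=\gamma_j$ and $\kappa=80\gamma/\rho$. Choose $j_0$ so that for all $j\ge j_0$ Lemma 5 applies and

$$M\ge16,\qquad \kappa\le\frac1{400M},\qquad 400M(\|x^*\|+1)\le e^{\sqrt{Q/2}}.\tag{19}$$

Fix $j\ge j_0$ and $N\ge1$.

*Step 1: a difference operator.* The map $\varphi(\zeta)=\zeta(1+\zeta^M/N)^{-1/M}$ satisfies $\varphi(\zeta_k)=\zeta_{k+1}$. For $|\zeta|<\frac45$ it is holomorphic, and

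$$|\varphi(\zeta)-\zeta|\le\frac{|\zeta|^{M+1}}N\le\frac1{40N}.$$

For a holomorphic function $Z$ with values in $\mathbb C^n$, put

$$\mathcal DZ(\zeta)=\frac{Z(\varphi(\zeta))-Z(\zeta)}{\zeta^M}.$$

For $0\le l\le N+1$, let $\|\cdot\|_l$ be the supremum norm on the disc $|\zeta|<R_l:=\frac45-\frac l{20N}$. If $|\zeta|<R_{l+1}$, the segment from $\zeta$ to $\varphi(\zeta)$ stays at distance at least $\frac1{40N}$ from the circle of radius $R_l$. On this segment Cauchy's estimate gives $\|Z'\|\le40N\|Z\|_l$. Hence the singularity of $\mathcal DZ$ at $0$ is removable, and

$$\|\mathcal DZ\|_{l+1}\le40\,\|Z\|_l .\tag{20}$$

*Step 2: an almost invariant curve.* Define

$$Z_0=0,\qquad Z_{l+1}(\zeta)=F\big(-\mathcal DZ_l(\zeta),\zeta\big)\quad\text{for }|\zeta|<R_{l+1},\ 0\le l<N .$$

By induction, $\|Z_l\|_l\le\gamma$ and $\|\mathcal DZ_l\|_{l+1}\le40\gamma\le\rho/2$, so the definition makes sense. Each $Z_l$ is real for positive $\zeta$ and vanishes at $0$.

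By Cauchy's estimate, $F$ is $(2\gamma/\rho)$-Lipschitz in $w$ on $\|w\|\le\rho/2$. With (20) this gives

$$\|Z_{l+1}-Z_l\|_{l+1}\le\kappa\,\|Z_l-Z_{l-1}\|_l .$$

Therefore

$$\|\mathcal D(Z_N-Z_{N-1})\|_{N+1}\le40\gamma\kappa^{N-1}\le\kappa^N.\tag{21}$$

For $k\ge QN$ we have $\zeta_k\le\frac14$. Put $\bar x^k=x^*+Z_N(\zeta_k)$. The definitions of $F$ and $\mathcal D$ give

$$\bar x^k=T(\bar x^k,\eta^k)+\tfrac Nk\big(v-\mathcal DZ_{N-1}(\zeta_k)\big),\qquad \bar x^{k+1}=\bar x^k+\tfrac Nk\,\mathcal DZ_N(\zeta_k).$$

By (21), the sequence $\bar x^k$ thus satisfies recursion (16) with an error of at most $\frac Nk\kappa^N$.

*Step 3: the iterates follow this curve.* Let $\varepsilon_k=\sqrt{N/k}$ and $r_k=\|x^k-\bar x^k\|$. The contraction property and $\varepsilon_k^2\le\varepsilon_k$ give

$$r_{k+1}\le(1-\varepsilon_k)r_k+\varepsilon_k\kappa^N,\qquad r_{QN}\le\|x^*\|+1 .$$

The sum of $\varepsilon_k$ over $QN\le k<2QN$ is at least $N\sqrt{Q/2}$. So for $2QN\le k\le3QN$, by (19),

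$$r_k\le\kappa^N+(\|x^*\|+1)e^{-N\sqrt{Q/2}}\le(200M)^{-N}.\tag{22}$$

*Step 4: extrapolation.* The nodes $t_i=\frac14(2+i/N)^{-1/M}$ satisfy $t_i\le\frac14$ and $|t_l-t_i|\ge|l-i|/(36MN)$. Hence

$$\sum_{i=0}^N|c_i|\le\sum_{i=0}^N\frac{(9MN)^N}{i!\,(N-i)!}=\frac{(18MN)^N}{N!}\le(50M)^N.\tag{23}$$

Hermite's formula for the interpolation error reads

$$Z_N(0)-\sum_{i=0}^Nc_iZ_N(t_i)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=R}\frac{Z_N(\zeta)}\zeta\prod_{i=0}^N\frac{-t_i}{\zeta-t_i}\,d\zeta,\qquad\tfrac14<R<R_N=\tfrac34 .$$

Letting $R\uparrow\frac34$ bounds the right-hand side by $\gamma\,2^{-N-1}$. Since $Z_N(0)=0$ and $\sum c_i=1$, inequalities (22) and (23) yield

$$\|x_{j,N}-x^*\|\le\sum_i|c_i|\,r_{k_i}+\Big\|\sum_ic_iZ_N(t_i)\Big\|\le4^{-N}+\gamma\,2^{-N-1}\le2^{-N}.$$

This proves (i).

For (ii), let $K$ be so large that $N_{j_0}\ge1$. By (i), every ball with index $j\ge j_0$ contains $x^*$. After the projection with index $j_0$, the current point is within $2\cdot2^{-N_{j_0}}$ of $x^*$. The later projections do not increase this distance. Hence

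$$\|\hat x^K-x^*\|\le4\cdot2^{-K/(2^{j_0}Q_{j_0})}.\qquad∎$$

**Remark 2.**

(a) A semidefinite program with an optimal solution is the case $\phi_1=\frac12\|Ax-b\|^2$, with $\phi_2$ a linear function plus the indicator of the semidefinite cone. Theorem 4 needs neither strict complementarity nor any assumption on the dual problem.

(b) Let $U:\mathbb R^n\to\mathbb R^n$ be nonexpansive and semialgebraic, with a fixed point, and let $u\in\mathbb R^n$. By Browder's theorem [5], the fixed points of $T(x,\eta)=\eta u+(1-\eta)Ux$ tend to the projection of $u$ onto $\operatorname{Fix}U$. Theorem 3 therefore gives a linearly convergent form of Halpern's method for this projection.

(c) The parameters were chosen to shorten the proof, and they give an astronomically small value of $1-\theta$. The weights in (17) may also amplify rounding errors by the factor in (23). The constants must depend on the instance, since the usual lower complexity bounds already hold for quadratics [20].

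## 5 Conclusion and further research

Solvable multilevel convex problems with semialgebraic data can be solved at a linear rate by proximal gradient steps and extrapolation. For piecewise linear-quadratic data, the extrapolation already present in the Chambolle–Pock method suffices, once one extra gradient is added. We leave the following questions open.

1. Does Theorem 4 extend to subanalytic data? Semialgebraicity enters the proof of Theorem 3 only through Lemmas 4 and 5.
2. Can the exponents and nodes in (16)–(17) be estimated during the run, so that the method becomes usable in floating-point arithmetic?
3. Theorems 1 and 2 do not estimate their constants, and we have not tested them numerically. How long can the initial phase of (7) last?
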